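\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The positive semidefinite rank of $(x^Ty-1)(x^Ty-2)$ is $2^{\Theta(\sqrt n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
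\maketitle

\begin{abstract}
The positive semidefinite rank (PSD-rank) of a nonnegative matrix $A$ is the least $r$ such that
$A(x,y)=\Tr(E_xF_y)$ for some $r$-by-$r$ positive semidefinite matrices $E_x,F_y$. Lee asked for the PSD-rank
of $(x^Ty-1)(x^Ty-2)$, where $x,y\in\{0,1\}^n$. This is the slack matrix that Lee and Wei used to bound the square
root rank of the correlation polytope. We show that the answer is $2^{\Theta(\sqrt n)}$, and more generally that
$(x^Ty-k)(x^Ty-k-1)$ has PSD-rank $2^{\Theta(\sqrt{kn})}$ for all integers $1\le k\le n/2$. We also prove a
dichotomy. For every fixed polynomial $p$ that is nonnegative on the nonnegative integers, the PSD-rank of
$p(x^Ty)$ is either polynomially bounded in $n$ or $2^{\Theta(\sqrt n)}$, and an explicit algebraic condition on
$p$ decides which. The lower bounds use an entropy inequality for resolvents. The upper bounds use exact sums of
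squares whose monomials lie along walks in an expander.
\end{abstract}

\section{Introduction}
A positive semidefinite (PSD) factorization of size $r$ writes the entries of a nonnegative matrix as
$\Tr(E_xF_y)$, with $r$-by-$r$ PSD matrices $E_x$ attached to the rows and $F_y$ to the columns. The least
possible size is the PSD-rank. When the matrix records the slacks of a family of valid inequalities at the vertices
of a polytope, its PSD-rank measures how large a semidefinite relaxation must be to imply all of these inequalities
\cite{GPT13,FMPTW15,FGPRT15}.

For the correlation polytope, the convex hull of the matrices $yy^T$ with $y\in\{0,1\}^n$, a basic family is
given by the clique inequalities \cite{Pad89}. They say that the integer $x^Ty$ does not lie strictly between $k$
and $k+1$, and their slack is $(x^Ty-k)(x^Ty-k-1)$. For $k=0$ they follow from a small linear program. The first
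interesting case is the matrix
\[
M_n(x,y)=(x^Ty-1)(x^Ty-2),\qquad x,y\in\{0,1\}^n .
\]
Lee asked for its PSD-rank \cite[Problem 3]{BKLT13}, and placed it in the family of matrices $p(x^Ty)$ with $p$
a quadratic polynomial that is nonnegative on the nonnegative integers. One difficulty, recorded there by Fiorini,
is that adding $1/4$ to every entry gives $(x^Ty-3/2)^2$, which has PSD-rank at most $n+1$.

Lee and Wei \cite{LW14} settled the case where all factors have rank one. By an argument in number fields, they
showed that such a factorization of $M_n$ has size at least $3^{n/3-1}$. They also noted a limit of the
argument: it applies equally to $x^Ty(x^Ty-1)$, whose PSD-rank is small.

More is known about the degree needed to write $(|z|-k)(|z|-k-1)$ as a sum of squares on $\{0,1\}^n$. For
$1\le k\le n/2$ it is $\Omega(\sqrt{kn})$, by Kaniewski et al.\ \cite{KLW15} for $k=1$ and by Lee et al.\
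\cite{LPWY16} in general. Kurpisz et al.\ \cite{KPW21} proved the upper bound $O(\sqrt{kn}\log n)$, which gives
$\prank(M_n)\le 2^{O(\sqrt n\log^2n)}$. In the other direction, the lifting theorem of Lee, Raghavendra and
Steurer \cite{LRS15} turns the degree bound into a superpolynomial bound on $\prank(M_n)$, at the price of a
polynomial loss in the number of variables. Exponential bounds on PSD-rank have recently been proved for the matching
polytope \cite{OAI26}, for constraint satisfaction problems \cite{KL26}, and by way of bounded independence
\cite{BI26}. To our knowledge, the order of $\log\prank(M_n)$ has remained open. Our proofs do not use these
recent results.

Our main result is that, with absolute implied constants,
\[
\prank\big[(x^Ty-k)(x^Ty-k-1)\big]_{x,y\in\{0,1\}^n}=2^{\Theta(\sqrt{kn})}
\qquad\text{for all integers }1\le k\le n/2 .
\]
The lower bound is Theorem~\ref{thm:lower} and the upper bound is Theorem~\ref{thm:upper}. The case $k=1$ answers
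Lee's question up to the constant in the exponent. The upper bound also removes the logarithm from the degree bound
of \cite{KPW21}.

We then treat every fixed polynomial $p$ that is nonnegative on the nonnegative integers, of any degree
(Theorem~\ref{thm:dichotomy}). If
\[
p(t)=q_0(t)+t\,q_1(t)+t(t-1)\,q_2(t)+t(t-1)(t-2)\,q_3(t)+\cdots
\]
for finitely many polynomials $q_j$ that are nonnegative on the real line, then the PSD-rank of $p(x^Ty)$ is
polynomially bounded. For every other such $p$ it is $2^{\Theta(\sqrt n)}$, with constants depending on $p$. This
criterion separates the two matrices that the argument of Lee and Wei cannot tell apart.

\section{Preliminaries}

\subsection{Notations and definitions}
We write $[n]$ for $\{1,\dots,n\}$ and $|z|$ for the Hamming weight of $z\in\{0,1\}^n$. For $S\subseteq[n]$, let
$z^S=\prod_{i\in S}z_i$. The entrywise product is $\circ$, so that $x^Ty=|x\circ y|$. The falling factorial is
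$(t)_j=t(t-1)\cdots(t-j+1)$, with $(t)_0=1$. All matrices are real, $A\preceq B$ means that $B-A$ is PSD, and
$\prank$ denotes the PSD-rank.

\begin{definition}
For a function $f$ that is nonnegative on $\{0,\dots,n\}$, let $M_n^f=[f(x^Ty)]_{x,y\in\{0,1\}^n}$. Let
$f_k(t)=(t-k)(t-k-1)$ and $M_{n,k}=M_n^{f_k}$.
\end{definition}
Thus $M_n=M_{n,1}$. The entry $M_{n,k}(x,y)$ is the slack of the vertex $W=yy^T$ of the correlation polytope in
the inequality $\Tr\big((xx^T-(2k+1)\diag(x))W\big)+k(k+1)\ge0$.

\begin{definition}
The \emph{sos degree} of a nonnegative function on $\{0,1\}^N$ is the least $D$ such that it agrees on
$\{0,1\}^N$ with a sum of squares of polynomials of degree at most $D$.
\end{definition}

\subsection{Basic facts about PSD-rank}
Passing to a submatrix does not increase the PSD-rank. Direct sums and tensor products of factorizations give the
following.
\begin{fact}\label{ft:sum}
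For nonnegative matrices $A,B$ of the same shape, $\prank(A+B)\le\prank(A)+\prank(B)$ and
$\prank(A\circ B)\le\prank(A)\,\prank(B)$.
\end{fact}

The next fact is a simple version of the rescaling theorem of Bri\"et et al.\ \cite{BDP15}.
\begin{fact}\label{ft:scale}
A nonzero matrix with entries in $[0,1]$ and PSD-rank $r$ has a factorization of size $r$ with $\Tr(E_x)\le r$ and
$\Tr(F_y)\le1$ for all $x,y$.
\end{fact}
\begin{proof}
By minimality of $r$, the convex hull of the $E_x$ contains a positive definite matrix. Let $Q$ maximize the
determinant over this hull. Replacing $E_x$ by $Q^{-1/2}E_xQ^{-1/2}$ and $F_y$ by $Q^{1/2}F_yQ^{1/2}$, we may
assume $Q=I$. The derivative of $\det((1-\theta)I+\theta E_x)$ at $\theta=0$ is $\Tr(E_x)-r$, and it cannot be
positive. Also $\Tr(F_y)=\Tr(QF_y)$ is an average of entries of the matrix.
\end{proof}

Our factorizations will come from sums of squares that use few monomials.
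\begin{fact}\label{ft:sparse}
Suppose that $f(|z|)$ agrees on $\{0,1\}^n$ with a sum of squares of polynomials in the span of
$\{z^S:S\in\mathcal S\}$. Then $M_n^f$ has a PSD factorization of size $|\mathcal S|$ in which every $E_x$ has rank
at most one.
\end{fact}
\begin{proof}
Let $v(z)=(z^S)_{S\in\mathcal S}$ and write $f(|z|)=v(z)^TGv(z)$ with $G\succeq0$. As
$v(x\circ y)=v(x)\circ v(y)$, we can take $E_x=v(x)v(x)^T$ and $F_y=\diag(v(y))\,G\,\diag(v(y))$.
\end{proof}

\subsection{Basic facts about polynomials}
We quote two results. The first is due to Blekherman, and a proof is given in \cite{LPWY16}.
\begin{fact}[{\cite[Theorem 2.4]{LPWY16}}]\label{ft:blek}
Let $F:\{0,1\}^N\to\R$ have sos degree at most $D\le N/2$. Then for $t=0,\dots,N$ the average of $F$ over the
strings of weight $t$ equals
\[
\sum_{j=0}^D (t)_j\,(N-t)_j\,q_j(t),
\]
where each $q_j$ is a sum of squares of univariate polynomials of degree at most $D-j$.
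\end{fact}

\begin{fact}[\cite{Pat92,NW99}]\label{ft:paturi}
For every $c>0$ there is $c'>0$ with the following property. If a real polynomial $P$ satisfies $0\le P(t)\le1$
for $t=0,\dots,N$, and $|P(k)-P(k-1)|\ge c$ for an integer $1\le k\le N/2$, then $\deg P\ge c'\sqrt{kN}$.
\end{fact}

\section{A lower bound on the PSD-rank}
In this section we show that $\prank(M_{n,k})\ge2^{\Omega(\sqrt{kn})}$ for $1\le k\le n/2$. The main step turns a
PSD factorization into a sum of squares while losing only a constant factor in the number of variables.

\begin{theorem}\label{thm:lift}
Let $n\ge36$ and $N=\lfloor n/36\rfloor$. Let $f:\{0,\dots,n\}\to[0,1]$ be nonzero and let $r=\prank(M_n^f)$. For
every integer $k\ge0$ and all $\eps,\eta\in(0,1/2]$ there is a function $F$ on $\{0,1\}^N$ of sos degree
$O(k+\eta^{-1}\log(r/\eps))$ such that
\[
F(z)\le f(|z|)+\eps\ \text{ for all }z,\qquad F(z)\ge(1-\eta)f(|z|)-\eps\ \text{ whenever }|z|\le k .
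\]
The implied constant is absolute.
\end{theorem}

The plan of using entropy to replace square roots of the factors by low degree functions comes from \cite{LRS15}.
We hide part of each input and apply a chain rule, as in the information theoretic proof of the disjointness bound
\cite{BJKS04}. We then extract a polynomial in the manner of Razborov \cite{Raz03} and Sherstov \cite{She11}. What
lets these steps work together is the choice of square root, which we describe first.

Let $\cK$ and $\cH$ be the Hilbert spaces of square integrable functions from $(0,\infty)$ and from
$(0,\infty)^2$, respectively, to $\R^{r\times r}$ with the Frobenius norm. For $R,S\in\cK$ let $R\cdot S\in\cH$ be
the function $(\tau,\tau')\mapsto R_\tau S_{\tau'}$. Then $\|R\cdot S\|\le\|R\|\|S\|$. If $R$ and $S$ take symmetric
values, then
\begin{equation}\label{eq:prod}
\|R\cdot S\|^2=\Tr\Big(\int_0^\infty R_\tau^2\,d\tau\int_0^\infty S_\tau^2\,d\tau\Big).
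\end{equation}
For positive definite $A$ define $R(A)\in\cK$ and the matrix $\ent(A)$ by
\[
R_\tau(A)=A(A+\tau I)^{-1},\qquad \ent(A)=A\ln A .
\]
We have $\int_0^\infty R_\tau(A)^2d\tau=A$, and therefore $\|R(A)\cdot R(B)\|^2=\Tr(AB)$. The next inequality holds
in the PSD order, so it can be tested against any factor from the other side.

\begin{lemma}\label{lem:entropy}
Let $A$ be a random positive definite matrix with finitely many values, and let $\bar A=\E A$. Then
\[
\E\int_0^\infty\big(R_\tau(A)-R_\tau(\bar A)\big)^2d\tau\ \preceq\ \E\,\ent(A)-\ent(\bar A).
\]
\end{lemma}
\begin{proof}
Let $G=(A+\tau I)^{-1}$ and $G_0=(\bar A+\tau I)^{-1}$. Since $R_\tau(A)=I-\tau G$, the integrand is
\[
\tau^2(G-G_0)^2\preceq\tau(G-G_0)(A+\tau I)(G-G_0)=\tau\big(G-2G_0+G_0(A+\tau I)G_0\big).
\]
The expectation of the right side is $\tau(\E G-G_0)$. For a number $a>0$, as $T\to\infty$,
\[
\int_0^T\frac{\tau\,d\tau}{a+\tau}=T-a\ln T+a\ln a+o(1).
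\]
Apply this to the eigenvalues of $A$ and of $\bar A$. The terms that are affine in $a$ cancel, and we get
$\int_0^\infty\tau(\E G-G_0)\,d\tau=\E\,\ent(A)-\ent(\bar A)$.
\end{proof}

We will encode each bit $z_i$ in a block of $18$ positions. Let $X=[18]$, let $Y$ be the family of $9$-element
subsets of $X$, and let $\Omega=\{(a,b)\in X\times Y:a\notin b\}$. These sets and their powers carry the uniform
distribution. Both marginals of $\Omega$ are uniform. Put $b^0=b$ and $b^1=X\setminus b$, and define $b^z$
coordinatewise for $b\in Y^N$ and $z\in\{0,1\}^N$. For $(a,b)\in\Omega^N$ we then have $a_i\in(b^z)_i$ exactly when
$z_i=1$.

Let $\chi(a,b)$ be $1$ on $\Omega$ and $-1$ elsewhere, so that the uniform distribution on $\Omega$ has density
$1+\chi$ on $X\times Y$. The rows and columns of $\chi$ sum to zero, and $\E_b\,\chi(a,b)\chi(a',b)=-1/17$ for
$a\ne a'$. Hence there are orthonormal bases $(\phi_\alpha)$ of $L^2(X)$ and $(\psi_\beta)$ of $L^2(Y)$, with
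$\phi_0=\psi_0=1$, such that
\begin{equation}\label{eq:svd}
\chi(a,b)=\rho\sum_{\alpha=1}^{17}\phi_\alpha(a)\psi_\alpha(b),\qquad\rho=\frac1{\sqrt{17}}<\frac14 .
\end{equation}
Fix also an orthonormal basis $(\omega_\gamma)$ of $L^2(\Omega)$ with $\omega_0=1$. A function $h$ on $\Omega^N$
with values in a Hilbert space has coefficients $\hat h(\gamma)$ in the product basis, where now
$\gamma=(\gamma_1,\dots,\gamma_N)$. Let $|\gamma|$ be the number of nonzero entries of $\gamma$. Let $\Pi_d$ be the
projection onto the terms with $|\gamma|\le d$, and let $\Inf_l(h)=\sum_{\gamma_l\ne0}\|\hat h(\gamma)\|^2$. If $h'$
does not depend on $a_l$ and $h''$ does not depend on $b_l$, then
\begin{equation}\label{eq:poincare}
\Inf_l(h)\le2\|h-h'\|^2+2\|h-h''\|^2 .
\end{equation}
To see this, fix the other coordinates and subtract the mean. In $L^2(\Omega)$, let $P_1$ and $P_2$ project onto the
mean zero functions of $a$ and of $b$. By (\ref{eq:svd}) we have $\|P_1+P_2\|\le1+\rho$. So a mean zero function $h$
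satisfies $\|h-P_1h\|^2+\|h-P_2h\|^2\ge(1-\rho)\|h\|^2$, which gives (\ref{eq:poincare}).

\begin{lemma}\label{lem:tail}
There is an absolute constant $\kappa\in(0,1)$ such that the following holds. Let $R:X^N\to\cK$ and $S:Y^N\to\cK$,
and define $h_z(a,b)=R(a)\cdot S(b^z)$ on $\Omega^N$. For all integers $d,D\ge0$ there is a polynomial $H(z)$ of
degree at most $D$, with coefficients in $L^2(\Omega^N;\cH)$, such that for every $z\in\{0,1\}^N$
\[
\|\Pi_dh_z-H(z)\|\le2^{-D}\kappa^{-d}\,\|R\|\,\|S\| .
\]
Here all norms are $L^2$ norms.
\end{lemma}
\begin{proof}
For a single coordinate, define arrays $T_+,T_-$ by
\[
T_+(\alpha,\beta,\gamma)+(-1)^cT_-(\alpha,\beta,\gamma)
=\E_{(a,b)\in\Omega}\ \phi_\alpha(a)\psi_\beta(b^c)\omega_\gamma(a,b),\qquad c\in\{0,1\}.
\]
For $\gamma=0$ the right side is $\E_{X\times Y}(1+(-1)^c\chi)\phi_\alpha\psi_\beta$. So the only nonzero entries
with $\gamma=0$ are $T_+(0,0,0)=1$ and $T_-(\alpha,\alpha,0)=\rho$ for $1\le\alpha\le17$. Both arrays vanish at
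$(0,0,\gamma)$ for $\gamma\ne0$. Let $T$ be the array $|T_+|+2|T_-|$ with its entries for $\gamma\neq0$ multiplied
by $\kappa$. Choose $\kappa$ so that the squares of these entries sum to at most $1/2$.

We claim that for all nonnegative vectors $u,v,w$,
\begin{equation}\label{eq:tensor}
\sum_{\alpha,\beta,\gamma}T^{\otimes N}(\alpha,\beta,\gamma)\,u_\alpha v_\beta w_\gamma\le\|u\|\|v\|\|w\| .
\end{equation}
For $N=1$ take unit vectors and put $\theta=u_0v_0$. As $\sum_{\alpha=1}^{17}u_\alpha v_\alpha\le1-\theta$ and
$2\rho\le1/2$, the Cauchy--Schwarz inequality bounds the left side by
\[
w_0\,\frac{1+\theta}2+\sqrt{1-w_0^2}\,\sqrt{\frac{1-\theta^2}2}
\le\Big(\frac{(1+\theta)^2}4+\frac{1-\theta^2}2\Big)^{1/2}\le1 .
\]
For larger $N$, split $u,v,w$ into pieces according to their first index. Apply the induction hypothesis to each
triple of pieces, and then the case $N=1$ to the three vectors of norms. This is the usual proof that the injective
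norm is multiplicative on nonnegative tensors.

Now expand $R$ and $S$ in the product bases. This gives
\[
\hat h_z(\gamma)=\sum_{\alpha,\beta}\ \prod_{i=1}^N\big(T_++(1-2z_i)T_-\big)(\alpha_i,\beta_i,\gamma_i)\ \
\hat R(\alpha)\cdot\hat S(\beta).
\]
Multiply out the product, and let $H(z)$ consist of the terms with $|\gamma|\le d$ and at most $D$ factors $T_-$.
It has degree at most $D$ in $z$. For $|\gamma|\le d$, the omitted part of $\hat h_z(\gamma)$ has norm at most
\[
2^{-D}\kappa^{-d}\sum_{\alpha,\beta}T^{\otimes N}(\alpha,\beta,\gamma)\,\|\hat R(\alpha)\|\,\|\hat S(\beta)\| .
\]
By (\ref{eq:tensor}) and Parseval's identity, the Euclidean norm of these numbers over $\gamma$ is at most
$2^{-D}\kappa^{-d}\|R\|\|S\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
It suffices to obtain the two inequalities with $5\eps$ in place of $\eps$. Choose $2N-1$ disjoint blocks of $18$
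positions in $[n]$. Given $a\in X^{2N-1}$ and $b\in Y^{2N-1}$, let $x$ be the indicator of $\{a_i\}$ and $y$ the
indicator of $b_i$ in block $i$, with zeros outside the blocks. Then $x^Ty$ counts the blocks with $a_i\in b_i$.

Take the factorization of Fact~\ref{ft:scale}. Put $\delta=\eps/(3r)$, $A(a)=E_x+\delta I$ and
$B(b)=F_y+\delta I$. Then $0\le\Tr(A(a)B(b))-f(x^Ty)\le\eps$. Any average $C$ of these matrices has trace at most
$2r$ and eigenvalues at least $\delta$, so
\begin{equation}\label{eq:range}
(\ln\delta)\,C\preceq\ent(C)\preceq\ln(2r)\,C .
\end{equation}
Let $\Lambda=\ln(2r/\delta)=O(\log(r/\eps))$.

\medskip\noindent\emph{A random restriction.}
Order the blocks uniformly at random as $i_1,\dots,i_{2N-1}$, and choose $j$ uniformly from $\{0,\dots,N-1\}$. Call
the first $N$ blocks \emph{live}. Let $J$ consist of the next $j$ blocks and $J'$ of the last $N-1-j$. Fix a uniform
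$b_i$ for each $i\in J$ and a uniform $a_i$ for each $i\in J'$. Denote all these choices by $\xi$.

For $a\in X^N$, let $A_\xi(a)$ be the average of $A$ when the live blocks hold $a$, the blocks in $J'$ hold their
fixed values, and $a_i$ is uniform subject to $a_i\notin b_i$ for $i\in J$. Define $B_\xi(b)$ for $b\in Y^N$ in the
same way, using the fixed values on $J$ and averaging over $b_i\not\ni a_i$ for $i\in J'$. For $z\in\{0,1\}^N$ put
\[
h_z(\xi,a,b)=R(A_\xi(a))\cdot R(B_\xi(b^z)),\qquad(a,b)\in\Omega^N .
\]
From now on squared norms and influences include the average over $\xi$. The blocks in $J\cup J'$ never contribute
to $x^Ty$, so
\begin{equation}\label{eq:norm}
f(|z|)\le\|h_z\|^2\le f(|z|)+\eps .
\end{equation}

\medskip\noindent\emph{The influences are small.}
We claim that
\begin{equation}\label{eq:inf}
\Inf_l(h_z)\le\frac{4\Lambda}N\,\|h_z\|^2\qquad\text{whenever }z_l=0 .
\end{equation}
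Condition on the ordering and on $j$, and let $Z=\{i_{l'}:z_{l'}=1\}$. The remaining randomness can be generated by
drawing an independent pair $(a_i,b_i)$ for each of the $2N-1$ blocks. This pair is uniform subject to $a_i\in b_i$
if $i\in Z$, and subject to $a_i\notin b_i$ otherwise. For a set $K$ of blocks disjoint from $Z$, let $A_K$ be the
conditional expectation of $A$ given all variables except $(a_i)_{i\in K}$. It depends only on the $a_i$ with
$i\notin K$ and the $b_i$ with $i\in K$. In this notation $A_\xi=A_J$, and $B_\xi$ is the conditional expectation of
$B$ given all variables except $(b_i)_{i\in J'}$. Define
\[
\Phi_Z(K)=\E\,\Tr\big(\ent(A_K)B\big),\qquad m_Z=\E\,\Tr(AB).
\]
Since $\E\,\Tr(A_KB)=m_Z$, (\ref{eq:range}) shows that all values of $\Phi_Z$ lie in an interval of length
$\Lambda m_Z$. Also $\E\,\Tr(A_\xi B_\xi)=m_Z$, so the average of $m_Z$ over $Z$ is $\|h_z\|^2$.

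Let $i=i_l$ and $h'=R(A_{J\cup\{i\}})\cdot R(B_\xi)$. This function does not depend on $a_i$. Apply
Lemma~\ref{lem:entropy} to $A_J$, with every variable other than $a_i$ held fixed. Together with (\ref{eq:prod})
this gives
\[
\E\,\|h_z-h'\|_{\cH}^2\le\E\,\Tr\Big(\big(\ent(A_J)-\ent(A_{J\cup\{i\}})\big)B_\xi\Big)
=\Phi_Z(J)-\Phi_Z(J\cup\{i\}).
\]
The equality holds because $A_J$ and $A_{J\cup\{i\}}$ do not depend on the variables averaged in $B_\xi$.

Given only $Z$ and $j$, the sets $J$ and $J\cup\{i\}$ are each uniformly distributed among the subsets of the
complement of $Z$ of sizes $j$ and $j+1$. The average over $j\in\{0,\dots,N-1\}$ therefore telescopes, and we obtain
$\|h_z-h'\|^2\le\Lambda\|h_z\|^2/N$. The size of $J'$ is also uniform on $\{0,\dots,N-1\}$. So the same argument with
the two sides exchanged gives the same bound for a function $h''$ that does not depend on $b_i$. Now (\ref{eq:inf})
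follows from (\ref{eq:poincare}).

\medskip\noindent\emph{The sum of squares.}
Let $d=k+\lceil4\Lambda/\eta\rceil$ and suppose that $|z|\le k$. An index $\gamma$ with $|\gamma|>d$ has more than
$4\Lambda/\eta$ nonzero entries in positions $l$ with $z_l=0$. Summing (\ref{eq:inf}) over these positions gives
\begin{equation}\label{eq:low}
\|\Pi_dh_z\|^2\ge(1-\eta)\|h_z\|^2\qquad\text{for }|z|\le k .
\end{equation}
Apply Lemma~\ref{lem:tail} for each $\xi$, with $D=\lceil\log_2(2r\kappa^{-d}/\eps)\rceil$. Since
$\|R(C)\|^2=\Tr(C)\le2r$ for the matrices $C$ in question, we get a polynomial $H$ of degree at most $D$ with
$\|\Pi_dh_z-H(z)\|\le\eps$ for all $z$. Its coefficients span a finite dimensional Hilbert space. Hence
$F(z)=\|H(z)\|^2$ has sos degree at most $D=O(k+\eta^{-1}\log(r/\eps))$. Finally $\|\Pi_dh_z\|\le\sqrt2$, so $F(z)$
differs from $\|\Pi_dh_z\|^2$ by at most $4\eps$. The theorem follows from (\ref{eq:norm}) and (\ref{eq:low}).
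\end{proof}

\subsection{Application to the correlation polytope}
We combine Theorem~\ref{thm:lift} with a variant of the degree argument of \cite{LPWY16}. A variant is needed
because $F$ is only known to be close to $f$ at small weights.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\prank(M_{n,k})\ge2^{c\sqrt{kn}}$ for all integers $1\le k\le n/2$.
\end{theorem}
\begin{proof}
Let $r=\prank(M_{n,k})$ and $N=\lfloor n/36\rfloor$, and suppose first that $k\le N/4$. Put $Q=\binom N{k+1}$ and
$\eps=1/(16N^2Q)$. Apply Theorem~\ref{thm:lift} to $f_k/n^2$ with $\eta=1/4$ and error $\eps/n^2$, and multiply the
result by $n^2$. We obtain a function $F$ of sos degree
\[
D=O\big(\log r+k\log(eN/k)\big)
\]
such that $F(z)\le f_k(|z|)+\eps$ everywhere, and $F(z)\ge1$ when $|z|=k-1$.

We show that $D=\Omega(\sqrt{kN})$. This is clear if $D>N/2$. Otherwise Fact~\ref{ft:blek} writes the average of $F$
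at weight $t$ as
\[
\sum_{j}\pi_j(t)\|a_j(t)\|^2,\qquad\pi_j(t)=\frac{(t)_j(N-t)_j}{(N)_{2j}},
\]
where $a_j$ is a vector of polynomials of degree at most $D-j$, and $a_j=0$ for $j>D$. For $t\in\{0,\dots,N\}$,
$\pi_j(t)$ is the probability that a random string of weight $t$ begins with $j$ ones followed by $j$ zeros. So it
lies in $[0,1]$, and it is at least $1/Q$ if $j<k$ and $t\in\{k,k+1\}$.

Keep only the terms with $j<k$. Put $a=(a_j)_{j<k}$ and $\|u\|_t^2=\sum_{j<k}\pi_j(t)\|u_j\|^2$. The discarded terms
are nonnegative on $\{0,\dots,N\}$ and vanish at $k-1$. Hence
\[
\|a(t)\|_t^2\le f_k(t)+\eps\quad(t=0,\dots,N),\qquad\|a(k-1)\|_{k-1}\ge1 .
\]
Divide by $f_k$ to write $a=f_kb+\ell$, with remainder $\ell(t)=(t-k)\,a(k+1)-(t-k-1)\,a(k)$. The bounds on $\pi_j$
show that $\|a(k)\|_t$ and $\|a(k+1)\|_t$ are at most $\sqrt{\eps Q}$. Therefore
$\|\ell(t)\|_t\le2N\sqrt{\eps Q}=1/2$ for $t=0,\dots,N$. Consider the polynomial
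\[
P(t)=f_k(t)\sum_{j<k}\pi_j(t)\|b_j(t)\|^2 .
\]
It has degree at most $2D$ and vanishes at $k$ and $k+1$. At every other $t\in\{0,\dots,N\}$ we have $f_k(t)\ge2$
and $P(t)=\|a(t)-\ell(t)\|_t^2/f_k(t)$. Thus $0\le P(t)\le3$ there, and $P(k-1)\ge1/8$. Fact~\ref{ft:paturi} applied
to $P/3$ gives $D=\Omega(\sqrt{kN})$.

The ratio of $k\log(eN/k)$ to $\sqrt{kN}$ tends to zero with $k/N$. So there is an absolute constant $c_1>0$ such
that $\log r=\Omega(\sqrt{kn})$ whenever $1\le k\le c_1n$.

Now let $c_1n<k\le n/2$ and $n\ge2/c_1$, and put $k'=\lfloor c_1n/2\rfloor$. Setting $k-k'$ coordinates of both $x$
and $y$ to one leaves the submatrix $M_{n',k'}$ with $n'\ge n/2$ and $1\le k'\le c_1n'$. Hence $\log r=\Omega(n)$.
For the finitely many remaining pairs $(n,k)$ it suffices that $r\ge2$. This holds because the rows $x=0^n$ and
$x=1^n$ are linearly independent.
\end{proof}

\section{A matching factorization}
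We now construct a factorization of $M_{n,k}$ of size $2^{O(\sqrt{kn})}$. A degree bound alone cannot do this, since
there are $2^{\Theta(\sqrt n\log n)}$ monomials of degree $\sqrt n$. Aaronson and Ambainis \cite{AA05} removed a
similar logarithm from the bounded error quantum communication complexity of disjointness by searching along the
edges of a sparse graph. We borrow this idea. Our factorization must be exact, however, so every estimate along the
way needs its own sum of squares certificate with few monomials.

In this section all functions are on $\{0,1\}^n$, and $t=z_1+\dots+z_n$.

\begin{definition}
Let $\cF$ be a family of subsets of $[n]$ that is closed under taking subsets and contains all singletons. Let
$\cF_\ell$ consist of the unions of at most $\ell$ members of $\cF$, and let $V_\ell$ be the span of
$\{z^S:S\in\cF_\ell\}$. We write $F\le_\ell G$ if $G-F$ is a sum of squares of elements of $V_\ell$. We write
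$|F|\le_\ell G$ if both $F\le_\ell G$ and $-F\le_\ell G$.
\end{definition}

These relations can be added and chained, and they remain true when some of the variables are set to zero. A
polynomial in $z$ of degree at most $\ell$ with nonnegative coefficients is $\ge_\ell0$, because $z^S=(z^S)^2$. If
$F\ge_\ell0$ and $F'\ge_{\ell'}0$, then $FF'\ge_{\ell+\ell'}0$. Finally,
\begin{equation}\label{eq:mult}
|F|\le_\ell G\ \text{ and }\ |F'|\le_{\ell'}G'\quad\text{imply}\quad|FF'|\le_{\ell+\ell'}GG',
\end{equation}
since $2(GG'\pm FF')=(G+F)(G'\pm F')+(G-F)(G'\mp F')$.

The first lemma gives a function that is close to one for $t\ll m$ and is at most of order $m/t$ for large $t$. It
takes the place of the Chebyshev polynomial in $t$ that is used for damping in \cite{KPW21}.

\begin{lemma}\label{lem:damp}
There is an absolute constant $C_0$ such that for all $n\ge2$ and $1\le m\le n$ the following holds. There are a
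family $\cF$ as above, with at most $nC_0^{\sqrt{n/m}}$ members, each of size at most $\sqrt{n/m}+1$, and a function
$w\in V_2$ such that
\[
0\le_2w\le_21,\qquad w\ge_21-t/m,\qquad tw\le_2C_0m .
\]
\end{lemma}
\begin{proof}
There are absolute constants $\Delta$ and $\gamma>0$ such that, for every $n\ge2$, some graph on $[n]$ has maximum
degree at most $\Delta$ and second smallest Laplacian eigenvalue at least $\gamma$ (see for example \cite{Alon21}).
Let $K$ be its Laplacian divided by $\gamma$, and put $\nu=1+2\Delta/\gamma$. Then $K\one=0$ and
$0\preceq K\preceq(\nu-1)I$. Also $v^TKv\ge\sum_i(v_i-\bar v)^2$ for $v\in\R^n$, where $\bar v$ is the mean of the
entries of $v$.

Let $d$ be the largest odd integer that is at most $\sqrt{n/m}$, so that $d\ge\sqrt{n/m}/3$. Let $\cF$ consist of
all subsets of the vertex sets of walks with at most $d$ steps. Then $|\cF|\le n(\Delta+1)^d2^{d+1}$.

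Put $H=K+\diag(z)$. Let $v=a(H)\one$ for a polynomial $a$ of degree at most $d$. Every monomial of $v_i$ lies on a
walk of at most $d$ steps from $i$, so both $v_i$ and $z_iv_i$ are in $V_1$. It follows that
\begin{align*}
v^THv&=v^TKv+\textstyle\sum_i(z_iv_i)^2\ \ge_1\ 0,\\
v^T(\nu I-H)v&=v^T((\nu-1)I-K)v+\textstyle\sum_i((1-z_i)v_i)^2\ \ge_1\ 0 .
\end{align*}
For a univariate polynomial $P$ write $\langle P\rangle=\frac1n\one^TP(H)\one$. In particular $\langle1\rangle=1$ and
$\langle\lambda\rangle=t/n$. Since $d$ is odd, the Markov--Luk\'acs theorem writes any polynomial of degree at most
$d$ that is nonnegative on $[0,\nu]$ as $\lambda s_1(\lambda)+(\nu-\lambda)s_2(\lambda)$, where $s_1,s_2$ are sums
of squares of degree less than $d$. Hence
\begin{equation}\label{eq:transfer}
\langle P\rangle\ge_10\qquad\text{if }\deg P\le d\text{ and }P\ge0\text{ on }[0,\nu].
\end{equation}

Let $q$ be the polynomial of degree $(d-1)/2$ defined by
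\[
q(\nu\sin^2\theta)=\frac{\sin d\theta}{d\sin\theta}=\frac1d\sum_{|j|\le(d-1)/2}\cos2j\theta .
\]
On $[0,\nu]$ we have $|q|\le1$ and $\lambda q(\lambda)^2\le\nu/d^2$. We also have $q(\lambda)\ge1-d^2\lambda/2$,
because $1-\cos2j\theta\le2j^2\sin^2\theta$. Take $v=q(H)\one$, so that $\bar v=\langle q\rangle$, and let
$w=\bar v^2$. By (\ref{eq:transfer}),
\[
1-w=\langle1-q\rangle\langle1+q\rangle\ge_20,\qquad w\ge_12\bar v-1\ge_11-d^2t/n\ge_11-t/m .
\]
For the last inequality of the lemma we use the identity
\[
2v^THv-tw=2\Big(v^TKv-\sum_i(v_i-\bar v)^2\Big)+2\sum_i(1-z_i)(v_i-\bar v)^2+\sum_iz_i(2v_i-\bar v)^2 .
\]
Each of the three terms on the right is $\ge_20$. By (\ref{eq:transfer}) again,
$v^THv=n\langle\lambda q^2\rangle\le_1n\nu/d^2\le9\nu m$. Thus $tw\le_218\nu m$.
\end{proof}

The second lemma handles strings of small weight exactly.

\begin{lemma}\label{lem:ball}
Let $m,s$ be positive integers, let $\sigma=1+t/m$, and let $\cB=\{z:|z|<s\}$.
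\begin{enumerate}
\item $\sum_{j=0}^s2^j\binom tj\le_se^{2m}\sigma^s$.
\item Every $u:\cB\to[-1,1]$ extends to a function $U\in V_s$ with $|U|\le_se^{2m}\sigma^s$.
\item If $G$ vanishes on $\cB$ and $|G|\le_\ell a\sigma^j$, where $a>0$ and $j\le\ell$, then
$|G|\le_{\ell+s}a\,2^s\binom ts\sigma^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\binom tj=\sum_{|S|=j}z^S\le_st^j/j!\le_s(m^j/j!)\,\sigma^s$ for $j\le s$, and the first part follows by
summing. For the second part take $U=\sum_{|S|<s}c_Sz^S$ with
$c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}u(1_T)$. Then $|c_S|\le2^{|S|}$, and the first part applies.

For the third part, all monomials in the multilinear expansion of $G$ have degree at least $s$. Group them by the
set $S$ of their $s$ smallest indices. Let $S^+=\{i:i>\max S\}$, and let $z|_Y$ be $z$ with the coordinates outside
$Y$ set to zero. Inclusion-exclusion gives
\[
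G(z)=\sum_{|S|=s}z^S\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,G(z|_{T\cup S^+}).
\]
For every $Y$ we have $|G(z|_Y)|\le_\ell a\,\sigma(z|_Y)^j\le_\ell a\sigma^j$. Multiply by $z^S$ and sum over $S$ and
$T$.
\end{proof}

\subsection{Application to the correlation polytope}
\begin{theorem}\label{thm:upper}
For all integers $1\le k\le n/2$, the function $f_k(|z|)$ on $\{0,1\}^n$ is a sum of squares of polynomials of degree
$O(\sqrt{kn})$ that together use $2^{O(\sqrt{kn})}$ monomials. Consequently $M_{n,k}$ has a PSD factorization of size
$2^{O(\sqrt{kn})}$ in which all row factors have rank at most one. The implied constants are absolute.
\end{theorem}

We add a rapidly decaying term that makes $f_k$ a sum of squares, and then take it away again by interpolating on a
Hamming ball. The second step is in the spirit of local-global arguments in real algebra \cite{Sch09}.

\begin{proof}
Let $f=f_k(t)$ and $m=2k+1$. If $m>n$ we may use all $2^n$ monomials, so assume $m\le n$. Take $\cF$ and $w$ from
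Lemma~\ref{lem:damp}. Set
\[
C_1=C_0+1,\qquad b=\lceil(9\cdot10^6\,C_1)^2\rceil,\qquad s=bm,\qquad L=8s,
\]
and let $\sigma$ and $\cB$ be as in Lemma~\ref{lem:ball}. We write $\le_*$ for $\le_\ell$ with some $\ell=O(L)=O(k)$.
The goal is to show $f\ge_*0$. Define
\[
g=(9w)^L,\qquad\Theta=10^{5L}\,2^s\binom ts\,\sigma^{3s}g .
\]
Both are $\ge_*0$, and $\Theta$ vanishes on $\cB$. Lemma~\ref{lem:damp} and (\ref{eq:mult}) give $g\le_*9^L$ and
$\sigma^Lg\le_*(9C_1)^L$.

We first check that $f+g\ge_*1$. As $L$ is even, the polynomial $\lambda^L-\lambda+1$ is nonnegative on $\R$ and
hence a sum of squares. So $g\ge_*9w-1\ge_*8-9t/m$. With $u=t-k-\frac12$ we get
\[
f+g-1\ \ge_*\ u^2-\frac{9u}m+\frac94=\Big(u-\frac9{2m}\Big)^2+\frac94-\frac{81}{4m^2}\ \ge_*\ 0,
\]
because $m\ge3$.

Next we check that $\Theta\le_*1$. We have $(\sigma-b)\binom ts=\binom ts+\frac{s+1}m\binom t{s+1}\ge_*0$.
Multiplying by $\sum_{i<4s}\sigma^ib^{4s-1-i}$ gives $b^{4s}\binom ts\le_*\sigma^{4s}\binom ts$. By the first part of
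Lemma~\ref{lem:ball}, and since $e^{2m}\le10^L$,
\[
\Theta\ \le_*\ b^{-4s}\,10^{6L}\sigma^{8s}g\ \le_*\ \big(9\cdot10^6\,C_1/\sqrt b\big)^L\le1 .
\]

It follows that $P=f+g-\Theta\ge_*0$. On $\cB$ we have $P=f+g\ge1$ and $0\le f\le P$. By the second part of
Lemma~\ref{lem:ball}, there are $U,W\in V_s$ that agree on $\cB$ with $1/P$ and $\sqrt{f/P}$, and that satisfy
$|U|,|W|\le_*10^L\sigma^s$. Put
\[
G=2PU-PgU^2-1-W^2 .
\]
Expanding the square shows that
\begin{equation}\label{eq:glue}
f=P\,(1-gU)^2+gW^2+(\Theta+gG).
\end{equation}
The first two terms are $\ge_*0$, and it remains to treat the third.

On $\cB$ we have $G=1-g/P-f/P=0$. To bound $G$, note that $|t-k|\le_1m\sigma$ and $|t-k-1|\le_1m\sigma$. Hence
$|P|\le_*(m^2+9^L+1)\sigma^2\le_*10^L\sigma^2$. By (\ref{eq:mult}),
\[
|G|\ \le_*\ (10^{4L}+3\cdot10^{2L}+1)\,\sigma^{2s+2}\ \le_*\ 10^{5L}\sigma^{3s}.
\]
The third part of Lemma~\ref{lem:ball} now gives $|G|\le_*10^{5L}2^s\binom ts\sigma^{3s}$. Multiplying by $g$ yields
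$\Theta+gG\ge_*0$. So (\ref{eq:glue}) shows that $f\ge_\ell0$ for some $\ell$ with $m\le\ell=O(m)$.

Each set in $\cF_\ell$ has at most $\ell(\sqrt{n/m}+1)=O(\sqrt{kn})$ elements, and
\[
|\cF_\ell|\le\binom{|\cF|+\ell}{\ell}\le\Big(e+\frac{en}m\,C_0^{\sqrt{n/m}}\Big)^{\ell}=2^{O(\sqrt{kn})} .
\]
The factorization is then given by Fact~\ref{ft:sparse}.
\end{proof}

\begin{corollary}
For all integers $1\le k\le n/2$ we have $\prank(M_{n,k})=2^{\Theta(\sqrt{kn})}$. In particular,
$\prank(M_n)=2^{\Theta(\sqrt n)}$.
\end{corollary}

\section{An extension to more general polynomials}
The same tools show that, for a fixed polynomial, $2^{\Theta(\sqrt n)}$ is the only possible superpolynomial rate of
growth.

\begin{definition}
A real polynomial $p$ is \emph{easy} if it is a finite sum $p(t)=\sum_{j\ge0}(t)_j\,q_j(t)$ in which every $q_j$ is a
polynomial that is nonnegative on $\R$.
\end{definition}
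The nonzero terms of such a sum have positive leading coefficients, so each has degree at most $\deg p$. Whether $p$
is easy is therefore a semidefinite feasibility problem whose size depends only on $\deg p$.

\begin{theorem}\label{thm:dichotomy}
Let $p$ be a fixed nonzero real polynomial that is nonnegative on the nonnegative integers. If $p$ is easy, then
$\prank(M_n^p)\le(n+1)^{\deg p}$. Otherwise $\prank(M_n^p)=2^{\Theta(\sqrt n)}$ as $n\to\infty$, with implied
constants depending on $p$.
\end{theorem}

The lower bound rests on a compactness property of polynomials of degree $o(\sqrt N)$, which we prove after the
theorem.

\begin{lemma}\label{lem:compact}
Fix $C$ and an integer $s\ge0$. For an infinite set of integers $N$, let $P_N$ be a real polynomial of degree
$o(\sqrt N)$ with $|P_N(t)|\le C(1+t)^s$ for $t=0,\dots,N$. Then some subsequence of the $P_N$ converges at every
real point to a polynomial of degree at most $s$.
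\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $s=\deg p$. On the cube $(|z|)_j=j!\sum_{|S|=j}(z^S)^2$, and a nonnegative univariate polynomial is a sum of
squares. So if $p$ is easy, then $p(|z|)$ has sos degree at most $s$, and Fact~\ref{ft:sparse} gives the first claim.

Next we prove the upper bound $2^{O(\sqrt n)}$ for every $p$. Suppose that $p$ is negative somewhere on $[0,\infty)$,
and let $(\alpha,\beta)\subseteq[0,\infty)$ be a maximal interval on which it is negative. Then $\alpha,\beta$ are
roots of $p$, and $k\le\alpha<\beta\le k+1$ for an integer $k\ge0$. The quotient $p(t)/((t-\alpha)(t-\beta))$ is again
nonnegative on the nonnegative integers. At $\alpha$ and $\beta$ this holds by continuity from inside the interval.
By induction,
\begin{equation}\label{eq:factor}
p(t)=p_0(t)\prod_i(t-\alpha_i)(t-\beta_i),\qquad k_i\le\alpha_i<\beta_i\le k_i+1,
\end{equation}
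where $p_0\ge0$ on $[0,\infty)$. Such a $p_0$ has the form $q_0+tq_1$ with $q_0,q_1\ge0$ on $\R$, so it is easy. Both
$t-\alpha_i$ and $t-\beta_i$ are convex combinations of $t-k_i$ and $t-k_i-1$. Their product is thus a nonnegative
combination of two squares and $f_{k_i}$. As $f_0=(t)_2$ is easy, the upper bound follows from
Theorem~\ref{thm:upper} and Fact~\ref{ft:sum}.

For the lower bound, suppose that $r=\prank(M_n^p)$ satisfies $\log r=o(\sqrt n)$ along an infinite sequence of $n$.
We show that $p$ is easy. The maximum of $p$ on $\{0,\dots,n\}$ is $O(n^s)$. Divide $p$ by this maximum, apply
Theorem~\ref{thm:lift} with $k=s$, $\eps=n^{-s-1}$ and $\eta=(\log(rn)/\sqrt n)^{1/2}$, and scale back. We obtain
functions $F_N$ on $\{0,1\}^N$ of sos degree $o(\sqrt N)$. They satisfy $F_N(z)\le p(|z|)+o(1)$ uniformly in $z$, and
$F_N(z)=p(|z|)+o(1)$ uniformly for $|z|\le s$.

Let $P_{j,N}(t)=(t)_j(N-t)_j\,q_{j,N}(t)$ be the terms that Fact~\ref{ft:blek} gives for $F_N$. For large $N$, each of
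them lies between $0$ and $p(t)+1$ on $\{0,\dots,N\}$. By Lemma~\ref{lem:compact}, we can pass to a subsequence along
which $P_{j,N}$ converges pointwise to a polynomial $P_j$ of degree at most $s$, for every $j\le s$. This limit
vanishes at $0,\dots,j-1$, so $P_j=(t)_jq_j$ for a polynomial $q_j$. For real $t$ that is not an integer,
\[
q_j(t)=\lim_{N\to\infty}(N-t)_j\,q_{j,N}(t)\ge0 ,
\]
and hence $q_j\ge0$ on $\R$. The terms with $j>s$ vanish on $\{0,\dots,s\}$, so $p$ and $\sum_{j\le s}(t)_jq_j$ agree
at these $s+1$ points. Both have degree at most $s$. They are therefore equal, and $p$ is easy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Write $P_N=L_N+(t)_{s+1}Q_N$ with $\deg L_N\le s$. The polynomial $L_N$ interpolates $P_N$ at $0,\dots,s$. Its
coefficients are thus bounded, and a subsequence converges. It remains to show that $Q_N\to0$ pointwise.

At the integers of $[s+1,N]$ we have $|Q_N(t)|=O(1/t)$. So $G_N(t)=(t-s-1)Q_N(t)$ is bounded at these integers by a
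constant $C'$. Let $\mu$ be the maximum of $|G_N|$ on the whole interval, and let
$\theta=2(\deg G_N)^2/(N-s-1)=o(1)$. Applying Markov's inequality $i$ times gives $|G_N^{(i)}|\le\theta^i\mu$ on the
interval. The case $i=1$ shows that $\mu\le C'+\theta\mu/2$, so $\mu\le2C'$ for large $N$. Taylor expansion of $G_N$
at $s+1$ now gives, for every real $t$,
\[
|Q_N(t)|\le2C'\sum_{i\ge1}\frac{\theta^i\,|t-s-1|^{i-1}}{i!}\longrightarrow0 .\qedhere
\]
\end{proof}

For the quadratic family in Lee's problem the criterion takes a simple form.

\begin{corollary}
Let $p$ be a fixed quadratic polynomial that is nonnegative on the nonnegative integers. If $p$ is negative at some
real $t>1$, then $\prank(M_n^p)=2^{\Theta(\sqrt n)}$. Otherwise $\prank(M_n^p)\le(n+1)^2$.
\end{corollary}
\begin{proof}
An easy quadratic has only terms with $j\le2$, so it is nonnegative on $[1,\infty)$. Conversely, if $p\ge0$ on
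$[1,\infty)$, then in (\ref{eq:factor}) either $p=p_0$, or there is a single quadratic factor and it has $k_1=0$. In
both cases $p$ is easy.
\end{proof}

In particular, adding a fixed $\delta\in[0,1/4)$ to all entries of $M_n$ leaves the PSD-rank at
$2^{\Theta(\sqrt n)}$, while at $\delta=1/4$ it drops to at most $n+1$.

\section{Perspective}
The matrix $M_n$ has rank $O(n^2)$ and PSD-rank $2^{\Theta(\sqrt n)}$. Its nonnegative rank is $2^{\Theta(n)}$, since
it has the unique disjointness pattern \cite{FMPTW15}, and so is its square root rank \cite{LW14}. The exponential
bound of Lee and Wei thus depends on the factors of \emph{both} sides having rank one. By Theorem~\ref{thm:upper},
requiring rank one on just one side changes the logarithm of the optimal size by at most a constant factor.

Theorem~\ref{thm:upper} and the lower bound of \cite{LPWY16} show that the sos degree of $f_k(|z|)$ is
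$\Theta(\sqrt{kn})$ for $1\le k\le n/2$. For $k=1$, the first level of the sum of squares hierarchy that proves the
inequality therefore uses a matrix of size $2^{\Theta(\sqrt n\log n)}$. This is superpolynomial in the PSD-rank. So
the hierarchy is not optimal for this family of inequalities, although a suitable principal submatrix of its moment
matrix is optimal up to a polynomial.

Several questions remain. The constants in the exponents of our two bounds are far apart, and we do not know whether
$\log\prank(M_n)/\sqrt n$ converges. We have not treated $k=n-o(n)$, where the bound of Theorem~\ref{thm:lower} is
not claimed. Finally, Theorem~\ref{thm:dichotomy} concerns a fixed polynomial, and its proof by compactness does not
say how the PSD-rank behaves as $p$ approaches the cone of easy polynomials.

\end{document}
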